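# A Short Proof of Unbiased Variance Estimation for CV-like Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Krautenbacher (2014) on the variance of re-sampling error estimators. The setting is i.i.d. data, a fixed design with learning sets of size $g$, a square-integrable loss that is symmetric in the learning data, and a model containing all finitely supported distributions. The theorem expresses the variance through overlap covariances and supplies its unique minimum-variance unbiased estimator once $2g+2$ observations are available.

We obtain this estimator without examining any covariance: we square the error estimate, subtract one product of two independent losses, and average over permutations. The subtraction adapts a device of Wang and Lindsay (2014). A table with four rows then gives the explicit formulas, with one coefficient corrected for $K$-Fold cross-validation. For bounded losses whose mean has degree $g+1$, we also show that the number $2g+2$ cannot be lowered.

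# Chapter 1. Introduction

Learning algorithms are usually compared by averaging their losses over several splits of one sample. The splits overlap, so the losses are dependent, and the variance of their average is not the usual variance of a mean. Krautenbacher (2014) determined this variance for an arbitrary fixed design and showed how to estimate it without bias. Our purpose is to reach these results by a shorter route.

Section 1.1 fixes the notation, Section 1.2 describes earlier work, and Section 1.3 proves the one classical lemma we need. Sections 2.1 and 2.2 contain the proof of the main theorem. Section 2.3 specializes it to cross-validation, and Section 2.4 adds a converse. Chapter 3 gives two examples.

## 1.1 Theoretical framework

Let $Z_1,Z_2,\dots$ be independent observations with distribution $P$ on a measurable space $\mathcal Z$. The re-sampling procedure uses the first $n$ of them. The first $N\ge n$ are available for estimating its variance. We write $[n]=\{1,\dots,n\}$.

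Fix a learning set size $g$ with $1\le g<n$. Let $\Gamma:\mathcal Z^{g+1}\to\mathbb R$ be measurable and symmetric in its first $g$ arguments. In applications, $\Gamma$ is the loss at the last argument of an algorithm trained on the others, or the difference of two such losses. The parameter of interest is
$$\Theta=\mathbb E\,\Gamma(Z_1,\dots,Z_g;Z_{g+1}).$$

**Assumption 1.** The distribution $P$ ranges over a family $\mathcal P$ that contains all finitely supported distributions, and $\mathbb E\,\Gamma^2<\infty$ for every $P\in\mathcal P$.

This assumption holds throughout, and "unbiased" means unbiased for every $P\in\mathcal P$. For a bounded loss, such as the misclassification loss, $\mathcal P$ may be the family of all distributions.

**Definition 1.** An *evaluation tuple* $t=(S;a)$ consists of a set $S$ of $g$ indices and an index $a\notin S$. We put $\Gamma_t=\Gamma((Z_j)_{j\in S};Z_a)$. Two tuples are *disjoint* if they share no index.

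**Definition 2.** A *design* $\mathcal T$ is a fixed, finite, non-empty family of evaluation tuples in $[n]$, with repetitions allowed. Its *CV-like procedure* is
$$\widehat\Theta(\mathcal T)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\Gamma_t .$$
The design is *test-complete* if it consists of all $(S;a)$ with $S$ in some family $\mathcal S$ of learning sets and $a\in[n]\setminus S$.

Every $\Gamma_t$ has mean $\Theta$, and hence so does $\widehat\Theta(\mathcal T)$.

## 1.2 The problem and earlier work

Bengio and Grandvalet (2003) showed that the variance of $K$-Fold cross-validation has no universal unbiased estimator. Fuchs et al. (2013) found one for the leave-$p$-out design when $n\ge2g+2$. Krautenbacher (2014), whose terminology we use, treated all fixed designs. By his main theorem we mean the following statements together.

| Statement | Krautenbacher (2014) | Here |
|---|---|---|
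| An unbiased variance estimator exists if $N\ge 2g+2$ | Conclusion 6 | Theorem 1 |
| Variance formula for any design | Theorem 6 | Theorem 2 a) |
| Its form for test-complete designs | Corollary 1 | Theorem 2 b) |
| The plug-in estimator is the unique one of minimum variance | Lemma 14 | Theorems 1 and 2 c) |
| The $K$-Fold case | Theorem 7 | Corollary 1, corrected |

The original argument classifies the overlaps of two tuples and expands the variance accordingly. It then shows that each covariance is a regular parameter, estimates each by a $U$-statistic, and relies on the optimality theorem of Hoeffding (1948). Fuchs and Krautenbacher (2016) also work from a covariance decomposition. O'Connell and Speiser (2026) derive another exact variance identity from the Hoeffding decomposition.

The closest predecessor of our argument is Wang and Lindsay (2014). They estimate the variance of a complete $U$-statistic by its square minus the average product of kernels on disjoint subsamples. The underlying second-moment identity also appears in Remark 3.3 of Fuchs et al. (2013). Xu, Zhu and Shao (2022) show that this estimator agrees with one of Folsom (1984). Like Wang and Lindsay, they also treat incomplete statistics whose random designs are built from disjoint subsamples.

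In those constructions, the disjoint pairs occur among the summands of the statistic itself. A $K$-Fold design contains no such pair. Our observation is that the pair need not belong to the design, and that one pair suffices. Averaging over permutations then produces exactly Krautenbacher's estimator. The ingredients are known, but we know of no earlier proof for arbitrary fixed designs that obtains existence and optimality without the covariance decomposition.

## 1.3 Symmetrization

For a statistic $H:\mathcal Z^N\to\mathbb R$ and a permutation $\pi$ of $[N]$, put
$$H^\pi(z_1,\dots,z_N)=H(z_{\pi(1)},\dots,z_{\pi(N)}),\qquad \overline H=\frac1{N!}\sum_\pi H^\pi .$$
The statistics $H^\pi$ all have the same distribution, so $\mathbb E\overline H=\mathbb EH$ for integrable $H$. The following lemma and its polynomial argument go back to Halmos (1946).

**Lemma 1.**

a) If $\mathbb EH=0$ for every finitely supported $P$, then $\overline H=0$ everywhere.

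b) If $\mathbb EH^2<\infty$, then $\mathbb V(H)=\mathbb V(\overline H)+\mathbb E(H-\overline H)^2$.

*Proof.* a) Fix $z_1,\dots,z_N$. Under $P=\sum_jp_j\delta_{z_j}$,
$$\mathbb EH=\sum_{j_1,\dots,j_N=1}^N p_{j_1}\cdots p_{j_N}\,H(z_{j_1},\dots,z_{j_N}).$$
This homogeneous polynomial vanishes at all probability vectors, hence on the positive orthant, hence identically. Its coefficient of $p_1\cdots p_N$ is $N!\,\overline H(z_1,\dots,z_N)$.

b) Since $\overline H$ is symmetric, $\mathbb E(H^\pi\overline H)=\mathbb E(H\overline H)$ for every $\pi$. Averaging over $\pi$ gives $\mathbb E\overline H^2=\mathbb E(H\overline H)$. Therefore $\mathbb E(H-\overline H)^2=\mathbb EH^2-\mathbb E\overline H^2=\mathbb V(H)-\mathbb V(\overline H)$. ∎

# Chapter 2. Variance Estimation by Symmetrization

We construct the estimator first. Its explicit form will then follow from its uniqueness.

## 2.1 Estimating the variance of a CV-like procedure

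If $N\ge2g+2$, then $[N]$ contains two disjoint evaluation tuples, for instance
$$u=(\{1,\dots,g\};\,g+1),\qquad v=(\{g+2,\dots,2g+1\};\,2g+2).$$

**Theorem 1.** Let $\mathcal T$ be any design, let $N\ge\max(n,2g+2)$, and put
$$W=\widehat\Theta(\mathcal T)^2-\Gamma_u\Gamma_v. \tag{2.1.1}$$
Then $W$ is unbiased for $\mathbb V(\widehat\Theta(\mathcal T))$. Among the unbiased estimators based on $Z_1,\dots,Z_N$, its symmetrization $\overline W$ is the only symmetric one, and the only one that has minimum variance for every $P\in\mathcal P$.

*Proof.* The variables $\Gamma_u$ and $\Gamma_v$ are independent with mean $\Theta$, so
$$\mathbb EW=\mathbb E\,\widehat\Theta(\mathcal T)^2-\Theta^2=\mathbb V(\widehat\Theta(\mathcal T)).$$
Thus $W$ and $\overline W$ are unbiased.

Let $H$ be any unbiased estimator. Lemma 1 a), applied to $H-W$, gives $\overline H=\overline W$. In particular, $H=\overline W$ if $H$ is symmetric. Whenever $\mathbb V(H)$ is finite, Lemma 1 b) gives
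$$\mathbb V(H)=\mathbb V(\overline W)+\mathbb E(H-\overline W)^2,$$
so $\overline W$ has minimum variance. If $H$ has minimum variance too, the last term is zero for every finitely supported $P$. Taking $P=N^{-1}\sum_j\delta_{z_j}$ shows that $H$ and $\overline W$ agree at any given point $(z_1,\dots,z_N)$. ∎

**Remark 1.** The proof uses only that $\widehat\Theta(\mathcal T)$ is a square-integrable unbiased estimator of $\Theta$ based on $Z_1,\dots,Z_N$. It therefore covers weighted designs as well.

## 2.2 The variance formula and the explicit estimator

**Definition 3.** For an ordered pair of tuples $(S;a)$, $(S';a')$, put
$$c=|S\cap S'|,\qquad d=|(S\cup\{a\})\cap(S'\cup\{a'\})|.$$
An index is *outside* if it does not lie in $S\cup S'$. The *type* of the pair is $(d,i)$, where $i$ is its case in the table below.

| Case $i$ | Position of the test indices | $d$ | Choices of $(a,a')$ in $[n]$ |
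|---|---|---|---|
| 1 | both outside, $a\ne a'$ | $c$ | $q(q-1)$ |
| 2 | exactly one outside | $c+1$ | $2rq$ |
| 3 | neither outside | $c+2$ | $r^2$ |
| 4 | both outside, $a=a'$ | $c+1$ | $q$ |

These are Krautenbacher's four cases. In the last column, $S,S'\subset[n]$ are fixed, and
$$r=g-c,\qquad q=n-2g+c .$$
The counts hold because $a$ is one of the $r$ indices in $S'\setminus S$ or one of the $q$ outside indices, while $a'$ is one of the $r$ indices in $S\setminus S'$ or one of the same $q$ outside indices.

**Lemma 2.** For fixed $P$, the covariance $\operatorname{Cov}(\Gamma_s,\Gamma_t)$ depends only on the type of $(s,t)$.

*Proof.* In case 2, exchange the tuples if necessary so that $a\in S'$. The type now determines $c$, and thus the sizes of $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. It also determines which of these sets, if any, contains each test index, and whether $a=a'$. Given two pairs of one type, match their test indices and extend this matching bijectively on each of the three sets. This relabels one pair as the other, and relabelling i.i.d. observations preserves their joint distribution. ∎

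**Definition 4.** Let $\tau_d^{(i)}$ be the covariance of type $(d,i)$. For $N\ge2g+2$, let
$$\widehat\tau_d^{(i)}=\operatorname*{average}_{(s,t)\text{ of type }(d,i)}\Gamma_s\Gamma_t\;-\operatorname*{average}_{s,t\text{ disjoint}}\Gamma_s\Gamma_t, \tag{2.2.1}$$
where $s$ and $t$ range over all tuples in $[N]$. For impossible types, both quantities are set to zero.

A pair uses at most $2g+2$ indices, so every possible type occurs in (2.2.1). Disjoint pairs have type $(0,1)$, and $\tau_0^{(1)}=\widehat\tau_0^{(1)}=0$.

**Theorem 2.**

a) Let $f_d^{(i)}$ count the ordered pairs of type $(d,i)$ in a design $\mathcal T$. Then
$$\mathbb V(\widehat\Theta(\mathcal T))=|\mathcal T|^{-2}\sum_{d=1}^{g+1}\sum_{i=1}^4f_d^{(i)}\tau_d^{(i)}. \tag{2.2.2}$$

b) Let $\mathcal T$ be test-complete, and let $f_c^L$ count the ordered pairs of learning sets in $\mathcal S$ with $c$ common elements. Then
$$\mathbb V(\widehat\Theta(\mathcal T))=|\mathcal T|^{-2}\sum_{c=0}^{g}f_c^L\,\xi_c, \tag{2.2.3}$$
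where, with $r=g-c$ and $q=n-2g+c$,
$$\xi_c=q(q-1)\,\tau_c^{(1)}+2rq\,\tau_{c+1}^{(2)}+r^2\,\tau_{c+2}^{(3)}+q\,\tau_{c+1}^{(4)}.$$

c) If $N\ge\max(n,2g+2)$, then replacing every $\tau$ by $\widehat\tau$ in either formula gives $\overline W$, the unique minimum-variance unbiased estimator.

*Proof.* As in the original proof of a), expand
$$\mathbb V(\widehat\Theta(\mathcal T))=|\mathcal T|^{-2}\sum_{s,t\in\mathcal T}\operatorname{Cov}(\Gamma_s,\Gamma_t).$$
Grouping the terms by type gives a). Grouping them by $(S,S')$ and reading off the table gives b).

Each $\widehat\tau_d^{(i)}$ is symmetric, since permutations preserve types. For a possible type, its mean is $(\tau_d^{(i)}+\Theta^2)-\Theta^2=\tau_d^{(i)}$. The substitution in c) therefore yields a symmetric unbiased estimator, which equals $\overline W$ by Theorem 1. ∎

This completes the proof of the main theorem. Since each $\widehat\tau_d^{(i)}$ can be formed from $2g+2$ observations, (2.2.2) also gives the following.

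**Conclusion 1.** However large $n$ is, $\mathbb V(\widehat\Theta(\mathcal T))$ has *degree* at most $2g+2$. Here the degree of a parameter is the least number of observations from which it can be estimated without bias.

## 2.3 The case of cross-validation

Let $n=Kb$ with $K\ge2$, and split $[n]$ into $K$ blocks of size $b$. The $K$-Fold design $\mathcal T_{CV}$ is the test-complete design whose learning sets are the complements of the blocks. Thus $g=n-b$ and $|\mathcal T_{CV}|=n$.

**Corollary 1.** We have
$$\mathbb V(\widehat\Theta(\mathcal T_{CV}))=\Big(\frac1K-\frac1n\Big)\tau^{(1)}_{n-b}+\frac{K-1}{K}\,\tau^{(3)}_{n-2b+2}+\frac1n\,\tau^{(4)}_{n-b+1}. \tag{2.3.1}$$
Given at least $n-2b+2$ additional observations, replacing $\tau$ by $\widehat\tau$ yields its unique minimum-variance unbiased estimator.

*Proof.* There are $K$ pairs of equal learning sets, with $(c,r,q)=(n-b,0,b)$. There are $K(K-1)$ pairs of different ones, with $(c,r,q)=(n-2b,b,0)$. Insert these in Theorem 2, and note that $2g+2-n=n-2b+2$. ∎

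**Remark 2.** Theorem 7 of Krautenbacher (2014) prints $1/K$ as the middle coefficient. This agrees with (2.3.1) for $K=2$, but is false in general, as Section 3.1 shows.

## 2.4 How many observations are necessary

This section is not needed for the main theorem. Krautenbacher (2014) assumes both that $\Theta$ has degree $g+1$ and that $\Theta^2$ has degree $2g+2$. We have used neither assumption so far. For bounded $\Gamma$, the next proof shows that the first implies the second and makes the sample size condition sharp.

Comparing polynomial degrees along mixtures is a classical method; see Bickel and Lehmann (1969). Luo et al. (2026, Theorem D.3) apply it to a different cross-validation quantity, a covariance of losses centred at the risks of the fitted models.

**Theorem 3.** Let $\Gamma$ be bounded and let $\Theta$ have degree $g+1$. For any design and any $N\ge n$, the variance $\mathbb V(\widehat\Theta(\mathcal T))$ has an unbiased estimator based on $N$ observations if and only if $N\ge2g+2$.

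*Proof.* Sufficiency is Theorem 1. For necessity, put $m=g+1$, let $h$ be the symmetrization of $\Gamma$ in its $m$ arguments, and fix a point $o\in\mathcal Z$. Define
$$D(z_1,\dots,z_m)=\int h\;d\bigotimes_{j=1}^m(\delta_{z_j}-\delta_o).$$
Expanding the product shows that $h-D$ is a sum of bounded functions, each of at most $g$ variables. If $D$ vanished everywhere, renaming the variables in each summand would give an unbiased estimator of $\Theta$ from $g$ observations. So we can fix $z_1,\dots,z_m$ with $D(z_1,\dots,z_m)\neq0$.

Consider the distributions
$$P_x=\delta_o+\sum_{j=1}^m x_j(\delta_{z_j}-\delta_o),\qquad x_j>0,\quad \sum_jx_j<1 .$$
On this open set of parameters, the mean of any statistic of $k$ observations is a polynomial in $x$ of total degree at most $k$. In $\Theta(P_x)$, the coefficient of $x_1\cdots x_m$ is $m!\,D(z_1,\dots,z_m)\ne0$. Hence $\Theta(P_x)^2$ has total degree exactly $2m$.

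If $H$ is an unbiased variance estimator, then $\widehat\Theta(\mathcal T)^2-H$ is a statistic of $N$ observations with mean $\Theta^2$. Thus $N\ge2m$. ∎

# Chapter 3. Two Examples

## 3.1 An artificial example

Consider binary labels and the classifier that predicts the sum of its learning labels modulo 2. Its misclassification loss is
$$\Gamma=(y_1+\dots+y_{g+1})\bmod 2 .$$
Keep the predictors constant and let $p=P(y=1)$. Then $\Theta=\tfrac12\big(1-(1-2p)^{g+1}\big)$. The mean of a statistic of $g$ observations is a polynomial of degree at most $g$ in $p$, so $\Theta$ has degree $g+1$. The hypotheses of Theorem 3 can therefore be met for every $g$.

Now take $n=K=3$ and $p=1/2$. All three cross-validation losses equal the parity of the three labels. Consequently
$$\mathbb V(\widehat\Theta(\mathcal T_{CV}))=\tau_3^{(3)}=\tau_3^{(4)}=\tfrac14 .$$
Formula (2.3.1) gives $\tfrac23\cdot\tfrac14+\tfrac13\cdot\tfrac14=\tfrac14$. With middle coefficient $1/K$, it would give $\tfrac16$.

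## 3.2 The micro-array example

For $n=100$ and $K=5$, Table 3.5 of Krautenbacher (2014) reports
$$\widehat\tau^{(1)}_{80}=0.000410,\qquad\widehat\tau^{(3)}_{62}=0.001418,\qquad\widehat\tau^{(4)}_{81}=0.176980 .$$
The coefficients in (2.3.1) are $0.19$, $0.8$ and $0.01$. With these reported inputs, the variance estimate is about $0.0030$, in place of the stated $0.0021$.

# Chapter 4. Summary

Under Assumption 1, the square of a CV-like procedure overestimates its variance, on average, by exactly $\Theta^2$. One product of losses on disjoint tuples removes this excess, and two disjoint tuples occupy $2g+2$ observations. Existence of an unbiased estimator thus takes one line.

Symmetrization gives optimality and uniqueness, and uniqueness identifies the result with the known plug-in estimator. Overlaps enter only in writing down the explicit formulas, where one table replaces the products of incidence matrices. For bounded losses with $\Theta$ of degree $g+1$, reversing the subtraction shows that $2g+2$ observations are also necessary.

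# Appendix A. Misprints in the original formulas

We record three points for readers comparing our formulas with Krautenbacher (2014). The equation numbers in this list are his.

1. The second line of (2.2.12) lacks the factor 2 that is present in (2.2.11) and (2.2.15).
2. In (2.2.19) and (2.2.20), the number of pairs should carry the exponent $-1$. The sums in (2.2.20) are meant to run over pairs with overlap $d$. Our Definition 4 uses this reading.
3. In the proof of Theorem 7, the factor $(n-g)^2$ loses its square. This causes the coefficient $1/K$ in (2.3.2) and carries over to the leave-one-out formula (2.3.3).
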